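\documentclass{article}
\usepackage{amsthm, amsmath, amssymb, booktabs, natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}

\title{Existence and Selection of Valid Stratifiers for Joint Potential Outcome Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint distribution of potential outcomes is identified in a single trial if some function $S$ of the baseline covariates predicts the untreated outcome and is independent of the treated outcome given the untreated one. \citet{shahn} emphasize that the analyst may construct $S$ freely, but also argue that causal pie models usually rule these assumptions out. We ask whether a valid $S$ exists and whether data can find it. With a continuous covariate, one almost always exists. For a binary outcome, three cut points always suffice to make the conditional independence exact. However, the same freedom generically lets every joint distribution with the right margins pass the overidentification test. Our main result concerns a binary outcome and a valid $S$ that is an unknown grouping of $M$ covariate cells into $m\ge3$ equal strata. For typical laws, the required sample size has a sharp exponential threshold at $m^{2M/(m-2)}$, which is $9^M$ for tertiles. Above it, the joint distribution can be estimated at nearly the parametric rate. Below it, honest confidence intervals essentially contain the assumption-free bounds. We also show that a smaller search, over quantile groups of linear scores, generically identifies the joint distribution, and we give the exact range of answers obtainable from stratifiers of a given strength.
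\end{abstract}

\section{Introduction}
A randomized trial reveals the distribution of each potential outcome, but not how the two are paired. The fraction of people harmed by treatment can therefore usually only be bounded \citep{tian,kallus}, unless some response types are excluded \citep{koch}. \citet{wu} obtained point identification from several trials that share the conditional law of $Y(1)$ given $Y(0)$, and supplied an overidentification test. \citet{shahn} observed that the strata of a variable $S=f(V)$, built from baseline covariates $V$, can replace the trials. They present the freedom to build $S$ as the main advantage of a single study, and adaptive selection of $S$ as perhaps the most important open problem. Yet they also argue that under a causal pie model \citep{rothman} a valid $S$ is usually impossible.

Both papers analyze a stratifier that has already been named. Here, we study the set of all stratifiers the analyst could have built. Does it contain a valid one? If it does, how much data does it take to exploit that fact?

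We give an exact criterion for existence, and it almost always holds. Unrestricted search, however, is useless at any sample size. The most informative case is a search over the groupings of $M$ covariate cells into $m$ equal strata, one of which is valid. The cost of model selection is often logarithmic in the number of candidates. We show that here it is the number of candidates raised to the power $2/(m-2)$, and that the transition is all or nothing.

Several ideas come from elsewhere. The existence criterion is a conditional analogue of the linear criterion for perfect privacy \citep{rassouli}, and tuning a variable to satisfy a conditional independence is familiar from equalized odds \citep{hardt}. Selection from a list of possibly invalid instruments is reviewed by \citet{kang}. \citet{mei} study generic identification with such a list, and \citet{guo} shows how nearly valid instruments disrupt inference after selection. \citet{andrews} find the range of estimates obtainable by reweighting a given set of moments. In our problem the analyst builds the instruments, and there are exponentially or infinitely many. The sample size threshold uses the moment method for random number partitioning \citep{karmarkar,borgs}, adapted to a planted partition and a free slope.

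Section \ref{sec:setup} gives the setup. Sections \ref{sec:exist}, \ref{sec:id}, and \ref{sec:est} treat existence, identification, and sample size. Section \ref{sec:pie} works through a causal pie model, and Section \ref{sec:sens} gives a sensitivity analysis that accounts for the search. Proofs are in the Appendix.

\section{Notation, Setup, and Assumptions}\label{sec:setup}
The data are $N$ independent copies of $(A,Y,V)$. Treatment $A$ is a fair coin independent of $(V,Y(0),Y(1))$, and $Y=Y(A)\in\{0,\dots,K-1\}$. Define the $K\times K$ matrix
\[
Q_{ij}(v)=\P(Y(0)=i,\,Y(1)=j\mid V=v).
\]
Its vectors of row sums and column sums, $P_0(v)$ and $P_1(v)$, are identified. A bar denotes an average over $V$, so the estimand is $\bar Q$. We assume $\bar P_0$ has positive entries and write $\Theta=\diag(\bar P_0)^{-1}\bar Q$ for the transition matrix from $Y(0)$ to $Y(1)$.

A \emph{stratifier} is a function $S=f(V)$ with finitely many levels, each of positive probability. It is \emph{valid} if it satisfies the following conditions of \citet{wu} and \citet{shahn}.

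\begin{assumption}\label{a:rel}
\textbf{S-relevance:} the vectors $\E[P_0(V)\mid S=s]$ span $\mathbb{R}^K$.
\end{assumption}
\begin{assumption}\label{a:ci}
\textbf{S-conditional independence:} $S\perp\!\!\!\perp Y(1)\mid Y(0)$.
\end{assumption}

Assumption \ref{a:ci} is equivalent to a balance condition,
\begin{equation}\label{eq:balance}
\E[R(V)\mid S]=0,\qquad R(v)=Q(v)-\diag(P_0(v))\,\Theta .
\end{equation}
The matrix $R$ has mean zero and zero row sums, so it has $K(K-1)$ free entries.

We say that $S$ \emph{certifies} a matrix $\Theta^*$ if Assumption \ref{a:rel} holds and
\[
\E[P_1(V)\mid S]=\Theta^{*\top}\E[P_0(V)\mid S].
\]
In that case the least squares estimator of \citet{wu} converges to $\Theta^*$, and the null hypothesis of their overidentification test is exactly true. A valid stratifier certifies $\Theta$.

For a binary outcome, let $p_a(v)=\P(Y(a)=1\mid V=v)$ and $\mu_a=\E p_a(V)$. Write $x=p_0-\mu_0$ and $y=p_1-\mu_1$ for the centered risks. Let $\theta_1=\Theta_{01}$, $\theta_2=\Theta_{11}$, and $\beta=\theta_2-\theta_1$. Given the margins, the joint distribution is determined by
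\begin{equation}\label{eq:psi}
\psi=\P(Y(0)=1,Y(1)=1)=\mu_0\mu_1+\beta\mu_0(1-\mu_0).
\end{equation}
A relevant $S$ certifies the slope $\beta^*$ when $\E[y-\beta^*x\mid S]=0$. The sharp assumption-free bounds on $\psi$ are $[\bar L,\bar U]$, where $L=\max(0,p_0+p_1-1)$ and $U=\min(p_0,p_1)$.

\section{Existence}\label{sec:exist}
We call $V$ atomless if its law has no atoms, as when one covariate is continuous.

\begin{theorem}\label{t:exist}
Let $V$ be atomless, and let $\mathcal W$ be the smallest linear space of matrices containing $Q(V)$ almost surely. A valid stratifier exists if and only if
\[
\diag(u)\,\Theta\in\mathcal W\quad\text{for every }u\in\mathbb{R}^K .
\]
In that case there is one with $m$ equally likely levels for every $m\ge K$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In particular, a valid stratifier exists whenever the $K^2$ functions $Q_{ij}$ are linearly independent, which is an open and dense condition on $Q$ in $L^2$. A discrete $V$ can be made atomless by appending a random number. Thus, for a binary outcome and almost every $Q$, some randomized coarsening of a four-level covariate is valid. The sex-by-age factor in the application of \citet{shahn} is such a covariate.

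The stratifier need not be complicated.

\begin{theorem}\label{t:cuts}
Let $D=K(K-1)+1$. The following hold for every $Q$.
\begin{enumerate}
\item[(a)] Given a continuous covariate and $m\ge2$, one can cut its range at no more than $(m-1)D$ points and group the intervals into $m$ equally likely strata that satisfy Assumption \ref{a:ci}.
\item[(b)] Given $D$ covariates with a joint density, a median split of some linear combination of them satisfies Assumption \ref{a:ci}.
\end{enumerate}
Neither count can be lowered in general, even if unequal strata are allowed.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For a binary outcome, $D=3$. Whatever the mechanism of a drug, three suitable cut points of body weight give two groups that satisfy Assumption \ref{a:ci} exactly.

These stratifiers are also generically relevant when they have at least $K$ levels. To see this, suppose the entries of $Q$ are bounded away from zero. Replace $Q$ by $Q+\diag(\delta(V))\Theta$, where $\delta$ is small, has mean zero, and has entries summing to zero. This changes $P_0$ to $P_0+\delta$ but preserves $\Theta$ and $R$, so the same $S$ satisfies (\ref{eq:balance}). Assumption \ref{a:rel} then fails only when the vectors $\E[\delta\mid S=s]$ lie in a proper algebraic subset. Relevance may still be weak, a point we quantify in Section \ref{sec:sens}.

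\section{Identification}\label{sec:id}
The constructions above use the unknown $Q$. We now suppose that the analyst knows only that some member of a family of stratifiers is valid.

\subsection{Unrestricted Search}
Let $\mathcal B$ be the assumption-free identified set for $\bar Q$. It is the convex set of averages $\E Q'(V)$ over nonnegative matrices $Q'(v)$ with margins $P_0(v)$ and $P_1(v)$.

\begin{theorem}\label{t:forge}
Let $V$ be atomless and $m\ge K$. Suppose that, up to scale, the only linear relation among the $2K$ entries of $P_0(V)$ and $P_1(V)$ is equality of their totals.
\begin{enumerate}
\item[(a)] Every transition matrix $\Theta^*$ with $\Theta^{*\top}\bar P_0=\bar P_1$ is certified by a stratifier with $m$ equally likely levels.
\item[(b)] Suppose also that the entries of $P_0$ and $P_1$ are bounded away from zero. For every $B^*$ in the relative interior of $\mathcal B$, some law with the same observed distribution has joint distribution $B^*$ and a valid $m$-level stratifier.
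\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Part (a) includes joint distributions outside $\mathcal B$, which the full data refute. Since these are population statements, sample splitting offers no protection. For a binary outcome with nonconstant $p_0$ and risks bounded away from 0 and 1, we obtain a dichotomy. If $p_1$ is an affine function of $p_0$, every relevant $S$ gives the same answer. Otherwise, knowing that a valid $S$ exists removes at most the endpoints of $[\bar L,\bar U]$.

\subsection{Search over Linear Scores}
From here on the outcome is binary. A sufficiently small family can be searched. Let $V\in\mathbb{R}^d$, $d\ge2$, have a bounded density that is positive on the interior of a compact convex set and zero outside it. For a unit vector $w$, let $S_w$ divide $w^\top V$ into $m$ equally likely quantile groups.

We express genericity by a random perturbation, as in \citet{sauer}. Start from any law at which some $S_{w_0}$ is valid and all entries of $Q$ are at least $c>0$. Take functions $\phi_1,\phi_2,\dots$, bounded by one, whose span is dense in $\{\phi\in L^2:\E[\phi\mid S_{w_0}]=0\}$. Move mass $\sum_k\xi_k\phi_k(v)$ from $Q_{00}(v)$ to $Q_{01}(v)$, where the $\xi_k$ are independent and uniform on $[-c2^{-k},c2^{-k}]$. This preserves $\bar Q$ and the validity of $S_{w_0}$.

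\begin{theorem}\label{t:linear}
If $m\ge d+2$, then for almost every perturbation, $S_w$ certifies a slope only when $w=\pm w_0$. Hence the assumption that some $S_w$ is valid identifies the joint distribution.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For example, it generically suffices to know that the quintiles of some linear score in three covariates are valid. Unlike the existence of a valid median split, this is a real restriction on the law.

\section{Estimation}\label{sec:est}
Now let $V$ be uniform on $M$ cells. Fix $m\ge3$ and let $M\to\infty$ through multiples of $m$. A \emph{candidate} is a stratifier with $M/m$ cells in each of $m$ levels. Let $\mathcal M_M$ be the set of laws at which some candidate is valid. Fix $\alpha\in(0,1/2)$, and call a confidence interval \emph{honest} if it covers $\psi$ with probability at least $1-\alpha$ throughout $\mathcal M_M$.

One such interval is obtained by inversion. Let $\hat p_a(v)$ be $2M$ times the sample mean of $\I\{V=v,A=a\}Y$. Retain every law in $\mathcal M_M$ whose cell risks are all within $M^2/\sqrt N$ of these estimates. Let $\hat I$ be the smallest interval containing the retained values of $\psi$.

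We study typical laws by perturbing arbitrary ones. Fix $c>0$. For each $M$, take any law with a valid candidate $S_0$ such that all entries of $Q$ are at least $c$ and
\begin{equation}\label{eq:sep}
|\P(Y(0)=1\mid S_0\in J)-\mu_0|\ge c\quad\text{for every nonempty proper set $J$ of levels.}
\end{equation}
Let $[\bar L,\bar U]$ be its assumption-free bounds. Draw an independent standard normal variable for each cell, and center these within the strata of $S_0$ to obtain $G(v)$. Move mass $G(v)/\log M$ from $Q_{00}(v)$ to $Q_{01}(v)$. The largest change tends to zero in probability. Thus, with probability tending to one, the result is a law with the same $\psi$ at which $S_0$ is still valid. The data are drawn from this law.

\begin{theorem}\label{t:main}
Let $N=\lceil e^{\lambda M}\rceil$ with $\lambda>0$, and let
\[
\lambda^*=\frac{2\log m}{m-2}.
\]
The interval $\hat I$ is honest for large $M$. Fix $\eta>0$. With probability tending to one over $G$, the following hold.
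\begin{enumerate}
\item[(a)] If $\lambda>\lambda^*$, then $\hat I$ has length $O(M^2/\sqrt N)$ with sampling probability $1-o(1)$.
\item[(b)] If $\lambda<\lambda^*$, then every honest interval contains $[\bar L+\eta,\bar U-\eta]$ with sampling probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

An analyst who can name $S_0$ obtains an interval of length $O(N^{-1/2})$ whatever $M$ is. One who must search needs $9^M$ observations for tertiles and $4^M$ for quartiles, up to subexponential factors. The reason is that there are about $m^M$ candidates. A wrong candidate meets the $m-2$ overidentifying restrictions to within sampling error with probability about $N^{-(m-2)/2}$. Below the threshold, the proof finds such candidates near every feasible value of $\psi$. It then makes each one exactly valid in a law that the data cannot distinguish from the truth.

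Some condition like (\ref{eq:sep}) is needed. If $m=3$ and one stratum of $S_0$ has average risk $\mu_0$, then every relevant regrouping of the other two strata passes the test exactly.

\section{Assessment Under a Causal Pie Model}\label{sec:pie}
\citet{shahn} infer a violation of Assumption \ref{a:ci} from an open path between $S$ and $Y(1)$. That inference is natural for a covariate fixed in advance. A constructed $S$, however, can balance the open paths against each other.

Let $Z_1,Z_2,Z_3$ be independent slices with prevalences $z_1,z_2,z_3\in(0,1)$. We observe $V=(Z_1,Z_2,X)$, where $X$ is an unrelated uniform variable. The unmeasured $Z_3$ is a pie by itself. Treatment removes the slice that completes a pie with $Z_1$ and supplies the slice that completes a pie with $Z_2$, so
\[
Y(0)=\max(Z_1,Z_3),\qquad Y(1)=\max(Z_2,Z_3).
\]
The choice $S=Z_1$ is invalid because of the collider at $Y(0)$. Consider instead
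\[
S=Z_1\max(Z_2,C),\qquad C=\I\{X\le t\},\qquad t=\frac{z_1z_2}{z_1z_2+z_3(1-z_1)} .
\]
This $S$ vanishes when $Y(0)=0$. It equals one with probability $t$ in response type $(1,0)$, and with probability
\[
\frac{z_1z_2+tz_1(1-z_2)z_3}{z_3+(1-z_3)z_1z_2}=t
\]
in response type $(1,1)$. So a valid stratifier exists at all prevalences.

\begin{table}[htbp]
\centering
\caption{Exact limits of the least squares estimator when $z_1=z_2=z_3=1/2$. Harm is $\P(Y(0)=0,Y(1)=1)$. Strength is defined in Section \ref{sec:sens}.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Stratifier & Strength & $(\theta_1,\theta_2)$ & Harm & Valid\\
\midrule
$Z_1\max(Z_2,C)$ & $3/16$ & $(1/2,\,5/6)$ & $1/8$ & yes\\
$Z_1\max(1-Z_2,C)$ & $3/16$ & $(1,\,2/3)$ & $1/4$ & no\\
$Z_1$ & $1/4$ & $(3/4,\,3/4)$ & $3/16$ & no\\
$Z_1+Z_2$ & $1/8$ & $(0,\,1)$ & $0$ & no\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} shows why this is of little comfort. The second stratifier is as strong as the first, and it is valid in the observationally equivalent model with $Y(1)=\max(Z_2,1-Z_3)$. The risk factor count $Z_1+Z_2$ has three levels, passes the overidentification test exactly, and reports that nobody is harmed. The assumption-free bounds on harm are $[1/8,1/4]$.

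\section{Sensitivity Analysis}\label{sec:sens}
An analyst may be unable to name a valid stratifier but willing to assume that a strong one exists. Define the \emph{strength} of $S$ as $\kappa(S)=\E\big|\E[x(V)\mid S]\big|$.

\begin{theorem}\label{t:strength}
Let $V$ be atomless.
\begin{enumerate}
\item[(a)] The greatest strength of a stratifier satisfying Assumption \ref{a:ci} is
$\min_{a_1,a_2}\E|x-a_1R_{01}-a_2R_{11}|$.
\item[(b)] For $\kappa>0$, some stratifier of strength at least $\kappa$ certifies $\beta^*$ if and only if
\begin{equation}\label{eq:range}
\kappa\,|\beta^*-b|\le\E|y-bx|\quad\text{for every }b\in\mathbb{R}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Condition (\ref{eq:range}) defines an interval using only identified quantities. It is the exact range of slopes that a search can certify at strength $\kappa$, and it contains the true slope if any stratifier that strong is valid. We suggest reporting it at the strength of the chosen $S$, converted by (\ref{eq:psi}) and intersected with $[\bar L,\bar U]$. In Table \ref{tab}, $\E|y-bx|=\max(1,|b|)/4$. Taking $\kappa=3/16$ gives $|\beta^*|\le1/3$, whose endpoints are the first two rows.

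\section{Discussion and Future Work}
With a continuous covariate, the existence of a valid stratifier is nearly automatic. The substance of the identifying assumption is the claim to know which stratifier it is. Data can stand in for that knowledge when the family searched is small relative to the number of overidentifying restrictions. This favors using many strata and few tuning choices.

Several questions remain. Theorem \ref{t:main} determines the exponent for a binary outcome and equally likely cells, but not the subexponential factors. The misleading candidates in its proof have strength between $1/M$ and $O(M^{-1/2}\log M)$. This far exceeds the sampling error, so a test of relevance would not flag them. A fixed floor on strength would exclude them, and we have not determined the threshold under such a floor. We have also not shown that $d+2$ is necessary in Theorem \ref{t:linear}. Finally, a continuous outcome makes (\ref{eq:balance}) an infinite system, to which our existence arguments do not apply.

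\section*{Appendix}
\subsection*{Preliminaries}
We use three classical results.
\begin{itemize}
\item \emph{Purification} \citep{dww}. Let $V$ be atomless, $T(V)$ a bounded finite-dimensional vector, and $h_1,\dots,h_m$ nonnegative functions summing to one. Then some $S=f(V)$ satisfies $\E[T\,\I\{S=s\}]=\E[Th_s]$ for all $s$.
\item \emph{Necklace splitting} \citep{alon}. Given $D$ atomless probability measures on an interval, at most $(m-1)D$ cuts produce pieces that form $m$ groups, each of mass $1/m$ under every measure.
\item \emph{Ham sandwich} \citep{stone}. Any $D$ absolutely continuous probability measures on $\mathbb{R}^D$ are bisected by a common hyperplane.
\end{itemize}

\begin{lemma}\label{l:build}
Let $V$ be atomless and $T(V)$ a bounded vector, and let $\mathcal W$ be the smallest subspace containing $T$ almost surely. Suppose $\ell(T)=1$ for a linear functional $\ell$. Let $t_1,\dots,t_m\in\mathcal W$ satisfy $\ell(t_s)=0$ and $\sum_st_s=0$. For all small $\epsilon>0$, some stratifier with $m$ equally likely levels has
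\[
\E[T\mid S=s]=\E T+\epsilon t_s .
\]
Given another bounded vector $T'(V)$, we can also ensure $\E[T'\mid S=s]=\E T'+O(\epsilon)$.
\end{lemma}
\begin{proof}
The matrix $\Sigma=\E[TT^\top]$ is invertible on $\mathcal W$. The bounded functions $g_s=T^\top\Sigma^{-1}t_s$ satisfy $\E[g_sT]=t_s$, $\E g_s=\ell(t_s)=0$, and $\sum_sg_s=0$. Apply purification to $h_s=(1+\epsilon g_s)/m$ and the vector $(1,T,T')$.
\end{proof}

For $m\ge K$, fix vectors $u_1,\dots,u_m$ that sum to zero and span $\{u\in\mathbb{R}^K:\mathbf 1^\top u=0\}$. The vectors $\bar P_0+\epsilon u_s$ then span $\mathbb{R}^K$, since their average is $\bar P_0$.

\subsection*{Proof of Theorem \ref{t:exist}}
If $S$ is valid, then $\diag(\E[P_0\mid S=s])\Theta=\E[Q\mid S=s]\in\mathcal W$ for every $s$. Assumption \ref{a:rel} gives the criterion. Conversely, apply Lemma \ref{l:build} with $T=Q$, $\ell$ the sum of entries, and $t_s=\diag(u_s)\Theta$. Then $\E[Q\mid S=s]=\diag(\bar P_0+\epsilon u_s)\Theta$, so both assumptions hold. \qed

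\subsection*{Proof of Theorem \ref{t:cuts}}
Consider the law of $V$ together with its reweightings by $1+R_{ij}/2$, for all $i$ and all $j\ge1$. These are $D$ probability measures, because $|R_{ij}|\le1$ and $\E R=0$. A set with the same mass under all of them has zero integral of $R$. Push the measures forward to the given covariates. Necklace splitting gives (a), and the ham sandwich theorem gives (b), by (\ref{eq:balance}).

For sharpness, divide the covariate space into $D$ equally likely blocks. On these blocks, let $R$ take $D$ small, affinely independent values with average zero in the $(D-1)$-dimensional space of matrices with zero row sums. Set $Q=\diag(P_0)\Theta+R$, with $\Theta$ positive and $P_0$ bounded away from zero. By affine independence, (\ref{eq:balance}) forces the blocks to be equally likely within each stratum. So every stratum meets every block. If the blocks are intervals, each needs $m-1$ interior cuts. If they are small balls around the vertices of a simplex in $\mathbb{R}^{D-1}$, no hyperplane meets them all. \qed

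\subsection*{Proof of Theorem \ref{t:forge}}
(a) By hypothesis, $T=(P_0,P_1)$ spans $\{(u,u'):\mathbf 1^\top u=\mathbf 1^\top u'\}$. This space contains $t_s=(u_s,\Theta^{*\top}u_s)$. Lemma \ref{l:build} gives $\E[P_0\mid S=s]=\bar P_0+\epsilon u_s$ and $\E[P_1\mid S=s]=\Theta^{*\top}(\bar P_0+\epsilon u_s)$.

(b) Since $B^*$ is relatively interior, $B^*=(1-t)B+t\,\E[P_0P_1^\top]$ for some $B\in\mathcal B$ and $t\in(0,1)$. Hence $B^*=\E Q'$ for a function $Q'$ with margins $P_0,P_1$ and entries bounded away from zero. Take $S=f(V)$ from (a), with $\Theta^*=\diag(\bar P_0)^{-1}B^*$ and $T'=Q'$ in Lemma \ref{l:build}. The matrices
\[
\Delta_s=\E[Q'\mid S=s]-\diag(\E[P_0\mid S=s])\,\Theta^*
\]
are $O(\epsilon)$ and have zero row and column sums. For small $\epsilon$, the matrix $Q^*(v)=Q'(v)-\Delta_{f(v)}$ is therefore nonnegative with margins $P_0(v),P_1(v)$. It satisfies $\E[Q^*\mid S]=\diag(\E[P_0\mid S])\Theta^*$. So $S$ is valid under $Q^*$, and $\E Q^*=B^*$. \qed

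\subsection*{Proof of Theorem \ref{t:linear}}
The scores $w^\top V$ and their quantiles are uniformly Lipschitz in $w$, and the scores have uniformly bounded densities. Hence $w\mapsto\E[g\,\I\{S_w=s\}]$ is Lipschitz for every bounded $g$.

Fix $w_1\ne\pm w_0$. A function of $S_{w_1}$ that is almost surely a function of $S_{w_0}$ must be constant. Otherwise it would jump across a hyperplane normal to $w_1$ in the interior of a stratum of $S_{w_0}$. It follows that the functionals $\phi\mapsto\E[\phi\,\I\{S_{w_1}=s\}]$, $s<m$, are linearly independent on the span of the $\phi_k$. So for some set $J$ of $m-1$ indices, the matrix $(\E[\phi_k\I\{S_w=s\}])_{s<m,\,k\in J}$ is invertible for all $w$ near $w_1$.

Condition on $(\xi_k)_{k\notin J}$, and let $y^0$ be the unperturbed $y$. If such an $S_w$ certifies $b$, then
\[
\E\Big[\Big(y^0+\sum_k\xi_k\phi_k-bx\Big)\I\{S_w=s\}\Big]=0,\qquad s<m.
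\]
These equations express $(\xi_k)_{k\in J}$ as a locally Lipschitz function of $(w,b)$. Its domain has dimension $d<m-1$, so its image is Lebesgue null. Countably many such neighborhoods cover all $w\ne\pm w_0$. \qed

\subsection*{Proof of Theorem \ref{t:main}}
Constants may depend on $m,c,\lambda,\eta$. Write $y=y^0+G/\log M$ for the perturbed centered risk. For a set $B$ of cells, let $x(B)=\sum_{v\in B}x(v)$, and similarly for other functions. For a candidate $\sigma$ with strata $\sigma_1,\dots,\sigma_m$, let $x_\sigma=(x(\sigma_s))_{s\le m}$. The vectors $x_\sigma,y_\sigma,G_\sigma$ lie in the sum-zero hyperplane $H\subset\mathbb{R}^m$. Let $\mathcal F_\sigma$ be the space of functions constant on the strata of $\sigma$, and put $\mathcal F_0=\mathcal F_{S_0}$.

The \emph{overlap graph} of two candidates joins a stratum of one to a stratum of the other when they intersect. If it has $k$ components, then $\dim(\mathcal F_\sigma\cap\mathcal F_{\sigma'})=k$. Each component gives a set of cells that is a union of strata of both candidates.

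\begin{lemma}\label{l:density}
Suppose the indicators of $B_1,\dots,B_r$, $r\le2m$, are linearly independent modulo $\mathcal F_0$. For large $M$, the vector $(y(B_i))_{i\le r}$ has density at most $M^m$.
\end{lemma}
\begin{proof}
The covariance of $(G(B_i))$ is the Gram matrix of the indicators projected off $\mathcal F_0$. Its determinant is the Gram determinant of the indicators of the $B_i$ and the strata of $S_0$, divided by $(M/m)^m$. The numerator is a positive integer. The density of $(y(B_i))$ is therefore at most $(M/m)^{m/2}(\log M)^r$.
\end{proof}

\subsubsection*{Honesty and Part (a)}
Let $\delta=M^2/\sqrt N$. Under any law, Hoeffding's inequality shows that all $2M$ estimates are within $\delta$ of their targets, except with probability $4Me^{-M^2/2}$. This proves honesty.

Let $\lambda>\lambda^*$ and $\epsilon=8M\delta$. Call $\sigma$ a \emph{near miss} if its overlap graph with $S_0$ is connected and $\|y_\sigma-bx_\sigma\|_\infty\le\epsilon$ for some $|b|\le1$. For a connected graph, $m-1$ stratum indicators of $\sigma$ are independent modulo $\mathcal F_0$. Round $b$ to a grid of spacing $\epsilon/M$, which increases the error to at most $2\epsilon$. By Lemma \ref{l:density}, the probability that any near miss exists is at most
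\[
m^M\cdot O(M/\epsilon)\cdot M^m(4\epsilon)^{m-1}\le M^{O(1)}e^{M\{\log m-\lambda(m-2)/2\}}\to0 .
\]

Suppose there is no near miss and the estimates are accurate to $\delta$. A retained law has centered risks within $4\delta$ of $x$ and $y$. Its valid candidate $\sigma$ and slope $b\in[-1,1]$ therefore satisfy $\|y_\sigma-bx_\sigma\|_\infty\le\epsilon$. So $\sigma$ and $S_0$ share a nonempty proper union of strata $B$. Validity of $S_0$ gives $y(B)=\beta x(B)$, and (\ref{eq:sep}) gives $|x(B)|\ge cM/m$. Since $|y(B)-bx(B)|\le m\epsilon$, we get $|b-\beta|=O(\delta)$. By (\ref{eq:psi}), every retained value of $\psi$ is within $O(\delta)$ of the truth.

\subsubsection*{Part (b)}
Choose $\gamma$ with $\lambda/2<\gamma<\log m/(m-2)$, and now let $\epsilon=e^{-\gamma M}$. We may assume $\bar U-\bar L\ge2\eta$. Fix a target $\psi^*\in\{\bar L+\eta/2,\ \bar U-\eta/2\}$, and let $\beta^*\in[-1,1]$ be its slope under (\ref{eq:psi}).

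\textbf{(A) Typical candidates.} Call a pair of candidates \emph{balanced} if every intersection of a stratum of one with a stratum of the other has size within $M^{3/4}$ of $M/m^2$. Let $\mathcal A$ be the set of candidates $\sigma$ such that
\begin{enumerate}
\item[(i)] $\sigma$ and $S_0$ are balanced;
\item[(ii)] the sums of $x$, $y^0$, $L-\bar L$, and $U-\bar U$ over each stratum are at most $\sqrt M\log M$ in absolute value, where $L$ and $U$ are unperturbed;
\item[(iii)] $|x(B)|\ge1$ for every nonempty proper union $B$ of strata.
\end{enumerate}
This set does not depend on $G$. A uniformly random candidate satisfies (i) and (ii) with probability $1-o(1)$, by the inequality of \citet{hoeffding} for sampling without replacement. The values of $x$ are bounded and, by (\ref{eq:sep}), have variance at least $c^2$. Each sum in (iii) is thus asymptotically normal with variance of order $M$ \citep{hajek}. So $\mathcal A$ contains a fraction $1-o(1)$ of all candidates.

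For $\sigma\in\mathcal A$, define the event
\[
E_\sigma=\big\{\|y_\sigma-bx_\sigma\|_\infty\le\epsilon\ \text{ for some }b\text{ with }|b-\beta^*|\le1/M\big\}.
\]
We will show that some $E_\sigma$ occurs with probability tending to one.

\textbf{(B) One candidate.} Writing $S_{0,t}$ for the strata of $S_0$, we have
\begin{equation}\label{eq:cov}
\operatorname{Cov}(G(B),G(B'))=|B\cap B'|-\frac mM\sum_t|B\cap S_{0,t}|\,|B'\cap S_{0,t}| .
\end{equation}
By (i), $g_\sigma=\sqrt{m/M}\,G_\sigma$ is a centered Gaussian vector on $H$ with covariance $I+O(M^{-1/4})$. By (ii), the region of values of $g_\sigma$ that defines $E_\sigma$ lies within $O(\log^2M)$ of the origin. By (iii), the corresponding region for $y_\sigma$ contains a cylinder in $H$ of length $2/M$ and radius $\epsilon$. Hence
\begin{equation}\label{eq:first}
\P(E_\sigma)\ge\epsilon^{m-2}e^{-O(\log^4M)} .
\end{equation}

\textbf{(C) Two candidates.} For $\sigma,\sigma'\in\mathcal A$, let
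\[
\rho(\sigma,\sigma')=\frac{\P(E_\sigma\cap E_{\sigma'})}{\P(E_\sigma)\P(E_{\sigma'})}.
\]
If the pair is balanced, (\ref{eq:cov}) shows that $(g_\sigma,g_{\sigma'})$ has covariance $I+O(M^{-1/4})$ on $H\times H$. On the relevant region, its joint density divided by the product of its marginal densities is $\exp\{O(M^{-1/4}\log^4M)\}$. So $\rho=1+o(1)$ uniformly over balanced pairs.

For an arbitrary pair whose overlap graph has $k$ components, we claim that
\begin{equation}\label{eq:second}
\rho(\sigma,\sigma')\le e^{O(\log^4M)}\,\epsilon^{-\max(k-2,0)} .
\end{equation}
First, $\mathcal F_\sigma+\mathcal F_{\sigma'}$ meets $\mathcal F_0$ only in the constants. Indeed, suppose $u+u'=u_0$ with $u\in\mathcal F_\sigma$, $u'\in\mathcal F_{\sigma'}$, and $u_0\in\mathcal F_0$. Write $\osc$ for maximum minus minimum. Every stratum of $\sigma$ meets every stratum of $S_0$, so $\osc u'=\osc(u_0-u)=\osc u_0+\osc u$. Symmetrically, $\osc u=\osc u_0+\osc u'$. Thus $\osc u_0=0$.

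It follows that $2m-k-1$ of the $2m$ stratum indicators are independent modulo $\mathcal F_0$. Round the slopes $b,b'$ in the two events to a grid of spacing $\epsilon/M$, which has $O(1/\epsilon)$ points in the allowed range. By Lemma \ref{l:density}, each pair of grid values contributes probability at most $M^m(4\epsilon)^{2m-k-1}$. If $k=1$, there are $O(\epsilon^{-2})$ pairs, and the total is at most $M^{O(1)}\epsilon^{2m-4}$. If $k\ge2$, the candidates share a nonempty proper union of strata $B$. Both $bx(B)$ and $b'x(B)$ are within $m\epsilon$ of $y(B)$, so (iii) gives $|b-b'|\le2m\epsilon$. Only $O(M/\epsilon)$ pairs remain, and the total is at most $M^{O(1)}\epsilon^{2m-k-2}$. Combining these bounds with (\ref{eq:first}) proves (\ref{eq:second}).

\textbf{(D) Counting pairs.} By Hoeffding's inequality, a fraction $O(e^{-\sqrt M})$ of pairs is unbalanced. By (\ref{eq:second}), unbalanced pairs with $k\le2$ contribute $o(1)$ to the average of $\rho$ over $\mathcal A^2$.

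Now let $3\le k\le m$. Fix $\sigma$ and draw $\sigma'$ uniformly from all candidates. Because strata have equal size, the $i$th component contains the same number $n_i$ of strata from each candidate, with $\sum_in_i=m$. There are $O(1)$ ways to allocate the stratum labels to components. For each allocation, the probability that the corresponding unions agree is
\[
\frac{\prod_i(n_iM/m)!}{M!}\le M^{O(1)}e^{-Mh},\qquad h=\log m-\frac1m\sum_in_i\log n_i .
\]
Convexity gives $n\log n\le(n-1)\,m\log m/(m-1)$ for $1\le n\le m$. Therefore
\[
h\ge\frac{k-1}{m-1}\log m\ge\frac{k-2}{m-2}\log m .
\]
By (\ref{eq:second}), pairs with $k$ components contribute at most
\[
\exp\Big\{-(k-2)\Big(\frac{\log m}{m-2}-\gamma\Big)M+O(\log^4M)\Big\}=o(1).
\]
Thus the average of $\rho$ is at most $1+o(1)$. This average is the second moment of the variable $Z=|\mathcal A|^{-1}\sum_{\sigma\in\mathcal A}\I(E_\sigma)/\P(E_\sigma)$, which has mean one. By Cauchy--Schwarz, $\P(Z>0)\ge1/\E Z^2\to1$.

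\textbf{(E) An indistinguishable law.} With probability tending to one, $\max_v|G(v)|/\log M=o(1)$ and some $E_\sigma$ occurs, say with slope $b$. Keep $p_0$, and replace the perturbed treated risk $p_1$ by
\[
p_1'(v)=p_1(v)-\frac mM\{y(\sigma_s)-bx(\sigma_s)\},\qquad v\in\sigma_s .
\]
This changes each risk by at most $\epsilon$ and preserves $\mu_1$. Put $\theta_1'=\mu_1-b\mu_0$ and $\theta_2'=\theta_1'+b$. The stratum averages now satisfy
\begin{equation}\label{eq:line}
p'_{1,s}=\theta_1'(1-p_{0,s})+\theta_2'p_{0,s}.
\end{equation}
By (ii), the averages of $\max(0,p_0+p_1'-1)$ and $\min(p_0,p_1')$ in each stratum are $\bar L+o(1)$ and $\bar U+o(1)$, while $\theta_2'p_{0,s}=\psi^*+o(1)$. We can therefore choose $Q'_{11}(v)$ between these two limits with average $\theta_2'p_{0,s}$ in each stratum. The margins determine the rest of $Q'$.

By (\ref{eq:line}), every stratum of $\sigma$ has transition probabilities $(\theta_1',\theta_2')$ under $Q'$. By (iii), $\sigma$ is relevant. So the new law belongs to $\mathcal M_M$, and its parameter is $\psi'=\theta_2'\mu_0=\psi^*+O(1/M)$.

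Risks are bounded away from 0 and 1. The Kullback--Leibler divergence between the two laws of the sample is therefore $O(N\epsilon^2)=o(1)$. By Pinsker's inequality, any honest interval contains $\psi'$ with probability at least $1-\alpha-o(1)$ under the true law. Applying this to both targets and taking a union bound proves (b). \qed

\subsection*{Proof of Theorem \ref{t:strength}}
Let $r(V)$ be a bounded vector with mean zero. If $\E[r\mid S]=0$, then $g=\operatorname{sign}\E[x\mid S]$ satisfies $\E[gr]=0$ and $\E[gx]=\kappa(S)$. Conversely, let $|g|\le1$ and $\E[gr]=0$. Purifying $(1\pm g)/2$ gives an $S$ with at most two levels, $\E[r\mid S]=0$, and $\kappa(S)=|\E[gx]|$.

For (a), take $r=(R_{01},R_{11})$. By the Hahn--Banach theorem, the maximum of $\E[gx]$ over such $g$ is the $L^1$ distance from $x$ to the span of the entries of $r$.

For (b), take $r=y-\beta^*x$. After rescaling $g$, a suitable $S$ exists exactly when $(\kappa,\kappa\beta^*)$ belongs to $\{(\E[gx],\E[gy]):|g|\le1\}$. This set is compact, convex, and symmetric, with support function $(a,a')\mapsto\E|ax+a'y|$. Membership is thus equivalent to $\kappa|a+a'\beta^*|\le\E|ax+a'y|$ for all $a,a'$. By homogeneity and continuity it suffices to take $(a,a')=(-b,1)$, which is (\ref{eq:range}). \qed

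\end{document}
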